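\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{^{\sf T}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of two dimensional quadratic termination\\ for the Huang--Dai--Liu stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang, Dai and Liu found a family of stepsize equations that make the gradient method terminate on two dimensional strictly convex quadratics. From one of them they obtained a stepsize that gives this property to the Barzilai--Borwein (BB) method. We prove the general theorem and the BB result independently, each in a few lines. The first holds because a nonzero binary quadratic form that vanishes on both axes vanishes nowhere else. The second holds because, by the Cayley--Hamilton theorem, the two coefficients in the stepsize formula are the trace and the determinant of the Hessian. The same two coefficients lead to short proofs of the existence of the stepsize and of its bounds in any dimension, and we correct one of these bounds.
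\end{abstract}

\noindent\textbf{Key words.} gradient method, Barzilai--Borwein method, quadratic termination, Cayley--Hamilton theorem

\smallskip
\noindent\textbf{AMS subject classifications.} 90C20, 90C25, 65K05

\section{Introduction}\label{intro}

A gradient method for a smooth function $f:\mathbb{R}^n\to\mathbb{R}$ is determined by the stepsizes $\alpha_k$ in the iteration
\begin{equation}\label{iter}
x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k).
\end{equation}
Exact line search gives the steepest descent (SD) method, whose zigzagging was analyzed by Akaike \cite{Akaike}. With $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$, the long and short stepsizes of Barzilai and Borwein (BB) \cite{BB} are
\begin{equation}\label{bb}
L_k=\alpha_k^{BB1}=\frac{s_{k-1}\tr s_{k-1}}{s_{k-1}\tr y_{k-1}}
\qquad\text{and}\qquad
S_k=\alpha_k^{BB2}=\frac{s_{k-1}\tr y_{k-1}}{y_{k-1}\tr y_{k-1}}.
\end{equation}
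On strictly convex quadratics the BB method converges \cite{Raydan}, at an $R$-linear rate \cite{DaiLiao}, but it need not terminate even when $n=2$. Yuan \cite{Yuan} obtained termination for $n=2$ by placing a special step between two SD steps. Huang, Dai, Liu and Zhang \cite{HDLZ} obtained it for BB-type methods, with a step that involves the Hessian. Huang, Dai and Liu \cite{HDL} then gave a general mechanism for two dimensional termination. They deduced from it a stepsize $\alpha_k^{new}$ that is computed from $L_{k-1}$, $S_{k-1}$, $L_k$ and $S_k$ alone. For termination in three dimensions, see \cite{HDL3,XLSY}.

The proof in \cite{HDL} has two stages. In the first, the three coefficients of a quadratic equation for $\alpha_k$ are expanded in eigencoordinates and the equation is solved. In the second, resolvents of the Hessian are substituted into the equation, and its coefficients are expanded again to reach the formula for $\alpha_k^{new}$. The closest later work that we know is by Zhou, Gu and Yuan \cite{ZGY}. They write the equation as the determinant of a matrix pencil, decompose the pencil into rank-one spectral terms, and observe that its rank drops at each eigenvalue \cite[Proposition 2.1 and Remark 2.4]{ZGY}. For a regular pencil, this and a count of roots give the shortest replacement for the first stage that we know in the literature. The second stage is still needed to reach the formula.

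This note proves both the general termination theorem \cite[Theorem 2.1]{HDL} and the termination of the BB method with $\alpha_k^{new}$. For the general theorem we read the equation as a condition on the next gradient. There are then no coefficients to expand, no pencil to decompose and no roots to find. For $\alpha_k^{new}$ we skip both stages and get the formula straight from the Cayley--Hamilton theorem.

Three ingredients come from \cite{HDL} and are proved again here. They are Lemma \ref{finish}, the observation that eigenvectors satisfy the equation, which serves there as motivation, and the relations \eqref{system}, which appear there as by-products in a proof of bounds. Our contribution is to show that termination follows from them without the intervening calculations.

Section \ref{sectwo} contains the two termination proofs in full. Section \ref{secany}, which is not needed for them, treats $\alpha_k^{new}$ in any dimension. Section \ref{secconc} gives closing comments.

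\section{The mechanism and the stepsize in two dimensions}\label{sectwo}

From now on $f(x)=\frac12x\tr Ax-b\tr x$, where $A$ is symmetric positive definite with eigenvalues $\lambda_1\le\dots\le\lambda_n$. Thus
\begin{equation}\label{rec}
g_{j+1}=(I-\alpha_jA)g_j\qquad\text{and}\qquad y_j=As_j.
\end{equation}
The iteration stops if a gradient is zero. When $n=2$, we write $w^{(1)},w^{(2)}$ for the coordinates of a vector $w$ in a fixed basis of eigenvectors belonging to $\lambda_1,\lambda_2$.

As in \cite{HDL}, the special step is $\alpha_k$, the step $\alpha_{k+1}$ is arbitrary, and
\begin{equation}\label{last}
\alpha_{k+2}=\frac{h\tr h}{h\tr Ah},\qquad
h=A^\mu g_{k+1}\ \text{ or }\ h=A^\mu g_{k+2},\qquad \mu\in\mathbb{R}.
\end{equation}
The choices $h=g_{k+2}$, $g_{k+1}$ and $A^{1/2}g_{k+1}$ give the SD, long BB and short BB stepsizes. It is enough for the special step to produce an eigenvector.

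\begin{lemma}\label{finish}
If $Ag_{k+1}=\lambda g_{k+1}$ for some $\lambda$ and $\alpha_{k+2}$ is given by \eqref{last}, then one of $g_{k+1},g_{k+2},g_{k+3}$ is zero.
\end{lemma}
\begin{proof}
If $g_{k+1}$ and $g_{k+2}=(1-\alpha_{k+1}\lambda)g_{k+1}$ are nonzero, then they and $h$ are eigenvectors for $\lambda$. Hence $\alpha_{k+2}=1/\lambda$ and $g_{k+3}=0$.
\end{proof}

\subsection{Termination for the general mechanism}

Take any two gradients $u,v\in\{g_1,\dots,g_k\}$, possibly equal. Let $\psi_1,\dots,\psi_4$ be real functions on the spectrum of $A$ with $\psi_1\psi_2=\psi_3\psi_4$. These data define a quadratic form in $w\in\mathbb{R}^n$,
\begin{equation}\label{form}
F(w)=u\tr\psi_1(A)w\cdot v\tr\psi_2(A)w-u\tr\psi_3(A)w\cdot v\tr\psi_4(A)w.
\end{equation}
The mechanism of \cite{HDL} takes for $\alpha_k$ a root $\alpha$ of the quadratic equation
\begin{equation}\label{mech}
F\big((I-\alpha A)g_k\big)=0.
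\end{equation}
By \eqref{rec}, this says that $F(g_{k+1})=0$.

\begin{theorem}\label{thmech}
Let $n=2$ and $F\not\equiv0$. If $\alpha_k$ solves \eqref{mech} and $\alpha_{k+2}$ is given by \eqref{last}, then one of $g_{k+1},g_{k+2},g_{k+3}$ is zero.
\end{theorem}
\begin{proof}
If $Aw=\lambda w$ for an eigenvalue $\lambda$, then
\[
F(w)=(\psi_1\psi_2-\psi_3\psi_4)(\lambda)\,(u\tr w)(v\tr w)=0.
\]
So $F$ vanishes on both coordinate axes and has no square terms. That is, $F(w)=c\,w^{(1)}w^{(2)}$ with $c\ne0$. Since $F(g_{k+1})=0$, the vector $g_{k+1}$ lies on an axis, and Lemma \ref{finish} applies.
\end{proof}

\begin{remark}
The condition $F\not\equiv0$ loses nothing from \cite[Theorem 2.1]{HDL}. It holds whenever \eqref{mech} is not an identity in $\alpha$, and this is assumed tacitly in \cite{HDL}, where the equation is called quadratic and is solved by dividing by its coefficients. The condition cannot be omitted. If every $\psi_i$ equals $1$, then every stepsize solves \eqref{mech}, while SD steps for $A=\operatorname{diag}\{1,2\}$ and $g_k=(1,1)\tr$ give $g_{k+i}=3^{-i}(1,(-1)^i)\tr\ne0$. The further assumptions of \cite{HDL}, that the method is orthogonally invariant and that the $\psi_i$ are positive and analytic, are not needed.
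\end{remark}

\subsection{Termination for the BB method}

Assume for the rest of the paper that $s_{k-2}$ and $s_{k-1}$ are nonzero and that $L_{k-1}\ne L_k$. These are the conditions under which the quotients below are defined. The stepsize of \cite{HDL} is
\begin{equation}\label{new}
\alpha_k^{new}=\frac{2}{T+\sqrt{T^2-4D}},
\end{equation}
where $T$ and $D$, denoted there by $\phi_2/\phi_3$ and $\phi_1/\phi_3$, are
\[
T=\frac{L_{k-1}S_{k-1}-L_kS_k}{S_{k-1}S_k(L_{k-1}-L_k)},\qquad
D=\frac{S_{k-1}-S_k}{S_{k-1}S_k(L_{k-1}-L_k)}.
\]
By Cramer's rule, $(T,D)$ is the unique solution of the two linear equations
\begin{equation}\label{system}
T-DL_j=1/S_j,\qquad j=k-1,\,k.
\end{equation}

\begin{theorem}\label{thbb}
Let $n=2$. Then $\alpha_k^{new}=1/\lambda_2$. If $\alpha_k=\alpha_k^{new}$ and $\alpha_{k+2}$ is given by \eqref{last}, for instance by either BB formula, then one of $g_{k+1},g_{k+2},g_{k+3}$ is zero.
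\end{theorem}
\begin{proof}
The Cayley--Hamilton theorem gives $(\lambda_1+\lambda_2)A-\lambda_1\lambda_2I=A^2$. Multiply by $s_{j-1}\tr$ on the left and $s_{j-1}$ on the right, and divide by $s_{j-1}\tr As_{j-1}$, to get
\begin{equation}\label{ch}
(\lambda_1+\lambda_2)-\lambda_1\lambda_2L_j=1/S_j,\qquad j=k-1,\,k.
\end{equation}
By uniqueness in \eqref{system}, $T=\lambda_1+\lambda_2$ and $D=\lambda_1\lambda_2$, so \eqref{new} equals $1/\lambda_2$. This step makes $g_{k+1}^{(2)}=0$, and Lemma \ref{finish} applies.
\end{proof}

\begin{remark}
The derivation in \cite{HDL} assumes that $I-\alpha_{k-2}A$ and $I-\alpha_{k-1}A$ are invertible. The proof above does not. It uses only $y_j=As_j$ for the two earlier steps, so they need not even be gradient steps.
\end{remark}

\begin{remark}
The identity \eqref{ch} is an equality case of the classical inequality $(\lambda_1+\lambda_n)s\tr y\ge y\tr y+\lambda_1\lambda_ns\tr s$ for $y=As$; see \cite[Theorem 2.1.12]{Nesterov}.
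\end{remark}

\section{The stepsize in any dimension}\label{secany}

For general $n$, it is shown in \cite[Section 2.2]{HDL} that $\alpha_k^{new}$ is well defined and solves an instance of \eqref{mech}, and bounds are given for it. These results also follow quickly from \eqref{system}. Put $p(\alpha)=1-T\alpha+D\alpha^2$. Eliminating $T$ gives
\begin{equation}\label{key}
p(\alpha)=1-\alpha/S_j-D\alpha(L_j-\alpha),\qquad j=k-1,\,k.
\end{equation}
We first connect $p$ with the mechanism.

\begin{theorem}\label{theq}
Suppose that $I-\alpha_{k-2}A$ and $I-\alpha_{k-1}A$ are invertible. In \eqref{form} take $u=g_{k-2}$, $v=g_{k-1}$ and
\[
\psi_1(z)=(1-\alpha_{k-2}z)^{-1},\quad \psi_2(z)=(1-\alpha_{k-1}z)^{-1},\quad \psi_3=\psi_1\psi_2,\quad \psi_4=1.
\]
Then the left side of \eqref{mech} is a nonzero constant multiple of $p(\alpha)$.
\end{theorem}
\begin{proof}
Write $\beta=\alpha_{k-1}$, $\ell_j=L_j-\alpha$ and $m_j=1-\alpha/S_j$. For $j=k-1,k$, the vector $g=g_{j-1}$ is a nonzero multiple of $s_{j-1}$, so
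\[
g\tr(I-\alpha A)g=\ell_j\,g\tr Ag,\qquad g\tr(I-\alpha A)Ag=m_j\,g\tr Ag.
\]
By \eqref{rec}, the vectors $\psi_i(A)g_k$ for $i=1,2,3,4$ are $(I-\beta A)u$, $v$, $u$ and $(I-\beta A)v$. Therefore
\begin{align*}
\frac{F((I-\alpha A)g_k)}{(u\tr Au)(v\tr Av)}
&=(\ell_{k-1}-\beta m_{k-1})\ell_k-\ell_{k-1}(\ell_k-\beta m_k)\\
&=\beta(\ell_{k-1}m_k-\ell_km_{k-1})
=\beta(L_{k-1}-L_k)\,p(\alpha).
\end{align*}
The last equality uses $m_j=p(\alpha)+D\alpha\ell_j$, which is \eqref{key}. Finally, $\beta\ne0$ because $s_{k-1}\ne0$.
\end{proof}

The next theorem shows that $\alpha_k^{new}$ is a root of $p$, and hence of this instance of \eqref{mech}, and locates it among the BB stepsizes.

\begin{theorem}\label{thbounds}
The stepsize \eqref{new} is well defined, is the smallest positive root of $p$, and is at most $\min\{L_{k-1},L_k\}$. If $D\ge0$, then $T>0$ and
\[
1/T\le\alpha_k^{new}\le\min\{S_{k-1},S_k\}.
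\]
If $D<0$, then $\alpha_k^{new}\ge\max\{S_{k-1},S_k\}$. If $D<0$ and $T>0$, then also $\alpha_k^{new}<1/T$.
\end{theorem}
\begin{proof}
Let $j\in\{k-1,k\}$. The Cauchy--Schwarz inequality gives $0<S_j\le L_j$, so $p(L_j)=1-L_j/S_j\le0$ by \eqref{key}. As $p(0)=1$, there is a smallest positive root $r$ of $p$, and $r\le L_j$. Then $1/r$ is the largest root of $z^2-Tz+D$. Hence $T^2\ge4D$ and $r=\alpha_k^{new}$. The two expressions for $p(r)=0$ read
\[
1-r/S_j=Dr(L_j-r)\qquad\text{and}\qquad Tr-1=Dr^2.
\]
Since $r(L_j-r)\ge0$ and $r^2>0$, the sign of $D$ gives all the remaining claims.
\end{proof}

\begin{remark}
For $D<0$, the arXiv version of \cite{HDL} states the bound $\alpha_k^{new}\le1/|T|$ for all $T\ne0$. It can fail when $T<0$. Take
\[
A=\begin{pmatrix}2&1&0\\1&1&3\\0&3&19\end{pmatrix},\qquad g_1=(1,0,0)\tr.
\]
The leading principal minors are $2,1,1$, so $A$ is positive definite. The SD step $\alpha_1=1/2$ gives $g_2=(0,-1/2,0)\tr$. For any $\alpha_2\ne0$ we have $L_2=1/2$, $S_2=2/5$, $L_3=1$ and $S_3=1/11$. Thus $T=-6$, $D=-17$ and
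\[
\alpha_3^{new}=\frac{1}{\sqrt{26}-3}>\frac13>\frac{1}{|T|}.
\]
The upper bound $\min\{L_{k-1},L_k\}$ holds in every case. The algorithms of \cite{HDL} are unaffected, since their design uses only the comparisons with $S_{k-1}$ and $S_k$.
\end{remark}

\section{Conclusion and discussion}\label{secconc}

In two dimensions, every nontrivial instance of the Huang--Dai--Liu mechanism imposes the same condition, $g_{k+1}^{(1)}g_{k+1}^{(2)}=0$. The choice of gradients and of the functions $\psi_i$ affects only a constant factor. The stepsize $\alpha_k^{new}$ can be understood without the mechanism. Each pair of long and short BB stepsizes gives one linear equation for the trace and the determinant of the Hessian, and two pairs with different long stepsizes determine both.

In dimension $n$, the Cayley--Hamilton theorem still gives one linear equation for the coefficients of the characteristic polynomial from each step $s$. That equation involves $s\tr A^is$ for $0\le i\le n$, whereas the inner products of $s$ and $y=As$ supply only $i\le2$. A version of Theorem \ref{thbb} for $n\ge3$ along these lines would therefore have to combine several steps in each equation, as the moment constructions of \cite{ZGY} do.

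\end{document}
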